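\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ent}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{D_{KL}}
\newcommand{\pMD}{p_\sharp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ninf}[1]{\|#1\|_\infty}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1.}}

\title{Maximum Entropy Manifold Exploration via a Scalar Recursion:\\
A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

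\begin{document}
\maketitle

\begin{abstract}
The S-MEME algorithm of De Santi et al.\ (2025) repeatedly fine-tunes a diffusion model in order to maximize entropy on its support. Their main theorem asserts almost sure weak convergence when the fine-tuning solver is noisy and biased, and their argument uses the asymptotic theory of an infinite-dimensional mirror flow. In this work, we replace that theory with one scalar inequality and one nonnegative supermartingale. The statement needs a correction first. As printed, it does not scale the solver's errors by the step size, and it is false: a solver that does nothing satisfies every hypothesis. We prove the theorem with the scaling that the original argument requires. The proof takes less than a page and gives convergence in Kullback--Leibler divergence and in total variation. It uses no precompactness, no second-moment condition on the noise, and no square-summability of the step sizes.
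\end{abstract}

\section{Introduction}
\label{sec:intro}

A generative model used for discovery should also visit the valid designs that are rare in its training data. \citet{desanti2025provable} formalize this goal as entropy maximization over the support of a pre-trained diffusion model. Their algorithm, S-MEME, is a mirror descent scheme in which each step is delegated to an inexact fine-tuning solver. Their main result (Theorem~7.1) says that the resulting densities almost surely converge weakly to the maximum entropy density.

The argument for this result interpolates the dual iterates in continuous time and treats them as an asymptotic pseudotrajectory of a mirror flow in $L_\infty$. It then identifies the internally chain-transitive sets of the flow and invokes the limit set theorem of \citet{benaim1999}. Later work on inexact fine-tuning keeps the mirror-flow approach \citep{desanti2025flow,desanti2026verifier,desanti2026unified}. Yet an exact step only raises the current density to a power and renormalizes it, which suggests a question:
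\begin{center}
\emph{Can convergence be proved by following a single number along the iterations?}
\end{center}

\paragraph{Our approach}
We follow the divergence $D_k=\KL(p^*,p^k)$ between the optimum $p^*$ and the $k$-th iterate. An exact step of size $\gamma_k\le 1$ is known to contract it by the factor $1-\gamma_k$ \citep{korba2022}. We observe that $D_k$ is an affine function of $\log p^k$, which is the very variable in which the solver's error is measured. The error therefore enters $D_k$ linearly, with no remainder (Section~\ref{sec:principle}). Conditioning on the past removes the noise, and what is left is a supermartingale up to the bias (Section~\ref{sec:guarantees}).

\paragraph{Our contributions}
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=*]
\item A counterexample to the theorem as printed, which locates a missing step-size factor in its hypotheses (Section~\ref{sec:problem}).
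\item A short proof of the corrected theorem, with fewer assumptions and a stronger conclusion (Theorem~\ref{thm:main}). The whole proof is in Appendix~\ref{app:main}.
\item A necessary and sufficient condition for convergence under the uncorrected hypotheses (Proposition~\ref{prop:exact}).
\end{itemize}

\section{Background and Notation}
\label{sec:background}

\mypar{General notation}
Let $\Omega\subset\R^d$ be the support of the density $p^0$ generated by the pre-trained model. As in \citet{desanti2025provable}, $\Omega$ is compact, so its Lebesgue measure satisfies $0<|\Omega|<\infty$. Our $\Omega$, $p^k$, $p^*$ are their $\Omega_{pre}$, $p^k_T$, $p^*_T$. Integrals and norms are over $\Omega$. We write $\ip{p}{f}=\int pf$ and $\KL(p,q)=\int p\log(p/q)$, and $\rightharpoonup$ denotes weak convergence of probability measures.

\mypar{Entropy}
The entropy of a density is $\ent(p)=-\int p\log p$, with first variation $\delta\ent(p)=-\log p$. Let $p^*=1/|\Omega|$. Since $\ent(p)=\log|\Omega|-\KL(p,p^*)$, the uniform density $p^*$ is the unique maximizer of $\ent$.

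\mypar{Standard tools}
We use two textbook results.
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=*]
\item \emph{Pinsker's inequality}: $\|p-q\|_1^2\le 2\KL(p,q)$ for all probability densities $p,q$ \citep{tsybakov2009}.
\item \emph{Doob's theorem}: a nonnegative supermartingale converges almost surely to a finite limit \citep{williams1991}.
\end{itemize}

\section{Problem Setting: Exploration with an Inexact Solver}
\label{sec:problem}

Fix step sizes $\gamma_k>0$. At iteration $k\ge1$, S-MEME asks its solver for the following maximizer over densities on $\Omega$:
\begin{equation}
\label{eq:md}
\pMD^k\coloneqq\argmax_{p}\ \ip{p}{\delta\ent(p^{k-1})}-\frac1{\gamma_k}\KL(p,p^{k-1}).
\end{equation}
The solver returns a model whose density $p^k$ is random. Its error, bias and noise are
\begin{equation}
\label{eq:errors}
e_k\coloneqq\delta\ent(p^k)-\delta\ent(\pMD^k)=\log\frac{\pMD^k}{p^k},
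\qquad b_k\coloneqq\E[e_k\mid\G_k],
\qquad U_k\coloneqq e_k-b_k .
\end{equation}
Here $(\G_k)$ is any filtration for which $p^{k-1}$ is $\G_k$-measurable. As the definition of $b_k$ presupposes, random functions are jointly measurable and $\E\|e_k\|_1<\infty$.

\subsection{The original statement}

Theorem~7.1 of \citet{desanti2025provable} asserts that $p^k\rightharpoonup p^*$ almost surely under the Robbins--Monro rule and their Assumptions~7.1--7.3:
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=3.2em]
\item[(RM)] $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.
\item[(S)] The supports of the iterates lie in $\Omega$, with equality at some index.\footnote{Their Assumption~7.1 names this set $\tilde\Omega$ without defining it. We take it to be $\Omega$, as their proof does.}
\item[(P)] The sequence $(\log p^k)_k$ is precompact in $L_\infty(\Omega)$.
\item[(N)] Almost surely $\ninf{b_k}\to0$ and $\sum_k\gamma_k\ninf{b_k}<\infty$, and $\sum_k\gamma_k^2\,\E\big[\ninf{b_k}^2+\ninf{U_k}^2\big]<\infty$.
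\end{itemize}
These are the only constraints on the solver, and they are not enough.

\begin{proposition}[The printed statement fails]
\label{prop:false}
There is a pre-trained model with $p^0\neq p^*$ such that, for any step sizes obeying \textup{(RM)}, the solver that returns its input satisfies \textup{(S)}, \textup{(P)} and \textup{(N)}. Its iterates $p^k=p^0$ do not converge to $p^*$.
\end{proposition}

The proof is in Appendix~\ref{app:false}. Skipping a step costs an error of order $\gamma_k$, and (N) tolerates errors of that size.

\subsection{The corrected statement}

The original proof relies on \citet[Proposition~4.1]{benaim1999}, which concerns recursions of the form $x_k-x_{k-1}=\gamma_k(\text{drift}+\text{perturbation})$. The error $e_k$ in \eqref{eq:errors} is added to the dual iterate with no factor $\gamma_k$. The perturbation in Bena\"im's sense is thus $e_k/\gamma_k$, and (N) has to be imposed on $b_k/\gamma_k$ and $U_k/\gamma_k$. We call the theorem with this change the \emph{corrected statement}.

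\section{A Principle for Tracking Solver Errors}
\label{sec:principle}

Let $D_k\coloneqq\KL(p^*,p^k)$. Because $\KL(p^*,p)=\ip{p^*}{\delta\ent(p)}-\log|\Omega|$, replacing $\pMD^k$ by $p^k$ changes this divergence by exactly $\ip{p^*}{e_k}$. Together with the contraction of the exact step, this gives the following recursion.

\begin{tcolorbox}[colframe=white,top=2pt,left=2pt,right=2pt,bottom=2pt]
\begin{lemma}[One inexact step]
\label{lem:step}
Let $p^{k-1}$ and $p^k$ be densities on $\Omega$ with essentially bounded logarithms, and let $0<\gamma_k\le1$. Then
\begin{equation}
\label{eq:key}
D_k\le(1-\gamma_k)D_{k-1}+\ip{p^*}{e_k}.
\end{equation}
\end{lemma}
\end{tcolorbox}

The error is a function on $\Omega$, but only its average appears in \eqref{eq:key}. From here on, the convergence proof deals with real random variables.

\section{Exploration Guarantees without Mirror Flows}
\label{sec:guarantees}

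\subsection{Key assumptions}

The first assumption makes the dual iterates well defined. It follows from (S) and (P), and it asks for no uniformity in $k$.

\begin{assumption}[Well-defined iterates]
\label{asm:defined}
Almost surely, each $p^k$ is a density on $\Omega$ with $\log p^k\in L_\infty(\Omega)$.
\end{assumption}

The second is the bias summability condition of (N), applied to $b_k/\gamma_k$.

\begin{assumption}[Summable bias]
\label{asm:bias}
Almost surely, $\sum_k\ninf{b_k}<\infty$.
\end{assumption}

\begin{tcolorbox}[colframe=white,top=2pt,left=2pt,right=2pt,bottom=2pt]
\begin{theorem}[Almost sure convergence]
\label{thm:main}
Suppose that $\sum_k\gamma_k=\infty$ and that $\gamma_k\le1$ for all large $k$. Under Assumptions~\ref{asm:defined} and~\ref{asm:bias}, almost surely,
\[
\KL(p^*,p^k)\to0,\qquad \|p^k-p^*\|_1\to0,\qquad p^k\rightharpoonup p^*.
\]
\end{theorem}
\end{tcolorbox}

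Lemma~\ref{lem:step} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:main}. Since (RM) forces $\gamma_k\to0$, \emph{the corrected statement is a special case of Theorem~\ref{thm:main}}.

\mypar{Remark}
It may be surprising that $U_k$ is subject to no condition. Normalization already ties it to the bias: $\ip{\pMD^k}{b_k}=\E[\KL(\pMD^k,p^k)\mid\G_k]$, so fluctuations of $p^k$ are visible in $b_k$.

\subsection{Other forms of the original statement}

The next two results complete the comparison with \citet{desanti2025provable}. They are proved in Appendix~\ref{app:other} and play no part in the proof of Theorem~\ref{thm:main}.

One could also repair the printed statement by placing the error in the reward, so that the solver takes an exact step for $\delta\ent(p^{k-1})-\tilde b_k-\tilde U_k$. This amounts to measuring the scaled error only up to additive constants. That version follows as well.

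\begin{corollary}[Errors in the reward]
\label{cor:reward}
Assume \textup{(RM)} and Assumption~\ref{asm:defined}. Suppose that $p^k\propto\pMD^k\exp(-\gamma_k(\tilde b_k+\tilde U_k))$, where $\tilde b_k$ is $\G_k$-measurable, $\E[\tilde U_k\mid\G_k]=0$, and $(\tilde b_k,\tilde U_k)$ satisfies \textup{(N)}. Then the conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}

Finally, we determine exactly when convergence occurs under the uncorrected hypotheses. Define the discounted mean error by $W_0=0$ and $W_k=(1-\gamma_k)W_{k-1}+\ip{p^*}{e_k}$.

\begin{proposition}[Exact criterion]
\label{prop:exact}
Assume \textup{(RM)}. On every sample path on which \textup{(S)} and \textup{(P)} hold, the following are equivalent:
\[
\textup{(i)}\ \ p^k\rightharpoonup p^*;\qquad
\textup{(ii)}\ \ \ninf{\log p^k-\log p^*}\to0;\qquad
\textup{(iii)}\ \ W_k\to0 .
\]
\end{proposition}

Thus, under (P), the averages $\ip{p^*}{e_k}$ alone decide convergence. Also, adding (P) to Theorem~\ref{thm:main} yields the $L_\infty$ convergence of the dual iterates that is claimed at the end of the original proof.

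\section{Related Work}
\label{sec:related}

\mypar{Fine-tuning via mirror flows}
The problem, the algorithm and the error decomposition \eqref{eq:errors} are due to \citet{desanti2025provable}. Their analysis has been extended to general utilities \citep{desanti2025flow}, verifier constraints \citep{desanti2026verifier} and model merging \citep{desanti2026unified}. Our proof uses the closed form of the entropy step, and we make no claim about these extensions. We know of no earlier proof of the S-MEME theorem that avoids mirror flows, and of no earlier mention of Proposition~\ref{prop:false}.

\mypar{Entropic mirror descent and tempering}
The closest earlier argument is that of \citet[Lemma~2]{korba2022}. For the exact iteration $q_{k+1}\propto q_k^{1-\gamma_k}f^{\gamma_k}$ with target $f$, they obtain a total variation bound from the contraction of $\KL(f,q_k)$. The case $e_k=0$ of Lemma~\ref{lem:step} is their contraction with a uniform target. \citet{chopin2024} relate the same iteration to tempering, and \citet{cherradi2026} extend the contraction to idealized updates that include Markov moves. What we add is that the solver error \eqref{eq:errors} passes through this divergence exactly.

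\mypar{Stochastic and inexact updates}
The passage from \eqref{eq:key} to almost sure convergence is an instance of the almost-supermartingale method of \citet{robbins1971}. We do not invoke their theorem, and instead prove the case we need. \citet{bianchi2024} establish almost sure convergence of a kernel-based mirror descent scheme using concentration inequalities; there the noise is added to the density, not to its logarithm. \citet{cen2022} analyze entropy-regularized policy updates on finite spaces under uniformly bounded errors, and obtain linear convergence up to an error floor.

\section{Conclusion}
\label{sec:conclusion}

The convergence theorem for S-MEME is false as printed, and true once the solver's errors are measured per unit step. Its proof then reduces to a scalar recursion for $\KL(p^*,p^k)$. This removes the continuous-time interpolation, the pseudotrajectory estimate and the theory of chain-transitive sets, together with the compactness and second-moment hypotheses that served them.

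\appendix

\section{Proof for Proposition~\ref{prop:false}}
\label{app:false}

Let $\Omega$ be the closed unit ball and let $p^0$ be the standard Gaussian truncated to $\Omega$. This density comes from a model of the kind considered by \citet{desanti2025provable}. Indeed, take the forward process $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$, the Lipschitz score $s(x,t)=-x$, and the noise distribution $p^0$. The ODE sampler has velocity $x+s(x,t)=0$, so all its marginals equal $p^0$.

Let $p^k=p^0$ for all $k$. Then (S) and (P) hold, and $U_k=0$. Put $C=\ninf{\log p^0}<\infty$. The closed form \eqref{eq:closed} below gives
\[
b_k=e_k=-\gamma_k\log p^0-\log\ip{p^0}{(p^0)^{-\gamma_k}} .
\]
Since $e^{-C\gamma_k}\le(p^0)^{-\gamma_k}\le e^{C\gamma_k}$, we have $\ninf{b_k}\le2C\gamma_k$. All three conditions in (N) now follow from $\sum_k\gamma_k^2<\infty$. But $p^0$ is not uniform, so $p^k\not\rightharpoonup p^*$. \qed

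\section{Proof for Theorem~\ref{thm:main}}
\label{app:main}

\subsection{One inexact step (Lemma~\ref{lem:step})}

Write $p=p^{k-1}$ and $\gamma=\gamma_k$, and set
\[
Z_k=\int p^{1-\gamma}(p^*)^{\gamma},\qquad q=p^{1-\gamma}(p^*)^{\gamma}/Z_k .
\]
At a density $r$, the objective in \eqref{eq:md} equals $-\gamma^{-1}\int r\log(r/p^{1-\gamma})$. As $p^*$ is constant, this is $-\gamma^{-1}\KL(r,q)$ plus a constant. Hence
\begin{equation}
\label{eq:closed}
\pMD^k=q=p^{1-\gamma}(p^*)^{\gamma}/Z_k .
\end{equation}
By the definition of $e_k$,
\[
\log\frac{p^*}{p^k}=\log\frac{p^*}{\pMD^k}+e_k=(1-\gamma)\log\frac{p^*}{p}+\log Z_k+e_k .
\]
Integrating against $p^*$ gives
\begin{equation}
\label{eq:identity}
D_k=(1-\gamma_k)D_{k-1}+\log Z_k+\ip{p^*}{e_k}.
\end{equation}
So far $\gamma>0$ was arbitrary. If $\gamma\le1$, the weighted AM--GM inequality gives $Z_k\le\int\big((1-\gamma)p+\gamma p^*\big)=1$, and \eqref{eq:key} follows. \qed

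\subsection{Almost sure convergence}

Fix $j$ such that $\gamma_k\le1$ for all $k>j$. Put $\beta_k=\ninf{b_k}$ and, for $n\ge j$,
\[
A_n=1+D_n+\sum_{k=j+1}^n\gamma_kD_{k-1},
\qquad
Y_n=\frac{A_n}{A_j}\exp\Big(-\sum_{k=j+1}^n\beta_k\Big).
\]
By Assumption~\ref{asm:defined}, $1\le A_n<\infty$. For $n>j$, inequality \eqref{eq:key} says that $A_n\le A_{n-1}+\ip{p^*}{e_n}$. The variables $A_j,\dots,A_{n-1}$ and $\beta_{j+1},\dots,\beta_n$ are $\G_n$-measurable. By Fubini's theorem and $A_{n-1}\ge1$,
\[
\E[A_n\mid\G_n]\le A_{n-1}+\ip{p^*}{b_n}\le A_{n-1}+\beta_n\le e^{\beta_n}A_{n-1},
\]
that is, $\E[Y_n\mid\G_n]\le Y_{n-1}$. So $(Y_n)$ is a nonnegative supermartingale for the filtration $(\G_{n+1})$, starting from $Y_j=1$. By Doob's theorem it almost surely has a finite limit. By Assumption~\ref{asm:bias}, so does $(A_n)$.

The partial sums of $\sum_{k>j}\gamma_kD_{k-1}$ are nondecreasing and at most $A_n$, so this series converges. Subtracting them from $A_n$ shows that $D_n$ converges. Its limit is $0$, since otherwise $\sum_k\gamma_k=\infty$ would make the series diverge. Pinsker's inequality gives $\|p^n-p^*\|_1\le\sqrt{2D_n}\to0$, and so $\ip{p^n}{\psi}\to\ip{p^*}{\psi}$ for every bounded measurable $\psi$. \qed

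\section{Proofs for Corollary~\ref{cor:reward} and Proposition~\ref{prop:exact}}
\label{app:other}

\subsection{Proof of Corollary~\ref{cor:reward}}

We verify Assumption~\ref{asm:bias}. Let $w_k=\gamma_k(\tilde b_k+\tilde U_k)$ and $\phi(t)=\log\ip{\pMD^k}{e^{-tw_k}}$, so that $e_k=w_k+\phi(1)$. We have $\phi(0)=0$ and $\phi'(0)=-\ip{\pMD^k}{w_k}$. As in the usual proof of Hoeffding's lemma, $\phi''(t)$ is the variance of $w_k$ under the density proportional to $\pMD^ke^{-tw_k}$, so $0\le\phi''\le\ninf{w_k}^2$. Taylor's formula gives
\[
e_k=w_k-\ip{\pMD^k}{w_k}+r_k,
\qquad
0\le r_k\le\tfrac12\ninf{w_k}^2\le\gamma_k^2\big(\ninf{\tilde b_k}^2+\ninf{\tilde U_k}^2\big).
\]
By (N), every term is integrable. Since $\pMD^k$ is $\G_k$-measurable, conditioning removes $\tilde U_k$ from the linear terms and leaves
\[
\ninf{b_k}\le2\gamma_k\ninf{\tilde b_k}+\E[r_k\mid\G_k].
\]
The first term is almost surely summable by (N). So is the second, because $\sum_k\E r_k<\infty$. \qed

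\subsection{Proof of Proposition~\ref{prop:exact}}

Let $R_k=D_k-W_k$. By \eqref{eq:identity}, $R_k=(1-\gamma_k)R_{k-1}+\log Z_k$. By (RM), $\gamma_k\le1$ for large $k$, and $\prod_{k>m}(1-\gamma_k)=0$ for every large $m$.

\mypar{(i) implies (ii)}
By (P), each subsequence of $(\log p^k)$ has a further subsequence converging in $L_\infty$ to some $g$. Along it, $p^k\to e^g$ in $L_\infty$, and (i) forces $e^g=p^*$. Hence the whole sequence converges to $\log p^*$.

\mypar{(ii) implies (iii)}
Let $\varepsilon_k=\ninf{\log p^k-\log p^*}\to0$. Then $0\le D_k\le\varepsilon_k$. Also $Z_k=\ip{p^{k-1}}{(p^*/p^{k-1})^{\gamma_k}}$, so $|\log Z_k|\le\gamma_k\varepsilon_{k-1}$. For each $\varepsilon>0$ and all large $k$, it follows that
\[
|R_k|-\varepsilon\le(1-\gamma_k)(|R_{k-1}|-\varepsilon).
\]
Iterating gives $\limsup_k|R_k|\le\varepsilon$. Thus $R_k\to0$ and $W_k=D_k-R_k\to0$.

\mypar{(iii) implies (i)}
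For large $k$ we have $Z_k\le1$, so $R_k\le(1-\gamma_k)R_{k-1}$ and $\limsup_kR_k\le0$. As $D_k=R_k+W_k$ is nonnegative, (iii) gives $D_k\to0$. Pinsker's inequality then gives (i). \qed

\end{document}
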